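\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\operatorname{H}}
\newcommand{\sens}{\operatorname{sens}}

\begin{document}
\title{The joint entropy of $k$-wise indistinguishable bits\\ and Markov's inequality in $L_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that two distributions on $\{0,1\}^n$ have exactly the same marginals on every set of $(1-\varepsilon)n$ coordinates. We show that their entropies differ by $O(\varepsilon^{2.005}n+\log n)$, whatever these marginals are.

The main step is a power saving in Markov's inequality on the hypercube. Every $f:\{0,1\}^n\to\CC$ of degree $d$ satisfies $\|\Delta f\|_1\le O(d^{1.995})\|f\|_1$, in place of the known factor $d^2$. A power saving also holds in $L_p$, $1\le p<\infty$, for functions with values in a Banach lattice of finite cotype. This answers a question of Eskenazis and Ivanisvili in the case of Banach lattices, which includes their example $\ell_1$.
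\end{abstract}

\section{Introduction}

We ask how well the $k$-wise marginals of $n$ bits determine their joint Shannon entropy. Random variables $X,Y\in\{0,1\}^n$ are \emph{$k$-wise indistinguishable}~\cite{BIVW} if $X|_S$ and $Y|_S$ have the same distribution whenever $|S|\le k$. When $Y$ is uniform, this says that $X$ is $k$-wise independent. In that case Gavinsky and Pudl\'ak~\cite{GP} proved $\HH(X)\ge\log\binom{n}{\lfloor k/2\rfloor}$, and Bhangale and Potukuchi~\cite{BP} proved $\HH(X)\ge n-\log(n+1)$ for $k\ge n/2$. The argument of~\cite{BP} bounds the $L_2$ norm of the density of $X$. It does not carry over to arbitrary marginals, where this norm may be dominated by a set of negligible probability.

Arbitrary marginals arise when one bounds the divergence of a distribution from a hierarchical model~\cite{Mat}. They also arise in secret sharing with one-bit shares and perfect privacy, where $X$ and $Y$ encode two different secrets. Write $k=(1-\varepsilon)n$. Discarding $\varepsilon n$ coordinates shows that $|\HH(X)-\HH(Y)|\le\varepsilon n$. For fixed $\varepsilon$ and large $n$, the Jackson inequality of Ivanisvili, Vershynin and Xie~\cite{IVX} gives a coupling at expected Hamming distance $O(\varepsilon^2n)$, and hence an entropy difference of $O(\varepsilon^2\log(2/\varepsilon)n)$. The same exponent appears in~\cite{GP}, since $n-\log\binom{n}{\lfloor k/2\rfloor}=\Theta(\varepsilon^2n)$. We show that the exponent $2$ can be improved. Below, $C$ denotes an absolute constant unless stated otherwise.

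\begin{theorem}\label{thm:entropy}
Let $n\ge2$, $0\le k<n$ and $\varepsilon=1-k/n$. If $X,Y\in\{0,1\}^n$ are $k$-wise indistinguishable, then
\[
|\HH(X)-\HH(Y)|\le C\left(\varepsilon^{2.005}\,n+\log n\right).
\]
\end{theorem}

In particular, the marginals on $n-n^{0.501}$ coordinates determine the entropy up to $O(\log n)$. The two distributions are also close in two other senses.

\begin{theorem}\label{thm:close}
Under the assumptions of Theorem~\ref{thm:entropy}:
\begin{enumerate}
\item[(a)] There is a coupling of $X$ and $Y$ whose expected Hamming distance is at most $C(\varepsilon^{2.005}n+1)$.
\item[(b)] Let $C\varepsilon^{2.005}\le s\le1/4$, and let $S$ contain each coordinate independently with probability $s$. The expected total variation distance between $X|_{[n]\setminus S}$ and $Y|_{[n]\setminus S}$ is at most $2e^{-sn/8}$.
\end{enumerate}
\end{theorem}

Part (b) limits how many lost shares a perfectly private binary scheme can tolerate, even if reconstruction may err. With statistical privacy, by contrast, any fixed fraction of losses below $\varepsilon$ can be tolerated~\cite{LCG}.

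Both theorems come from an inequality for the Laplacian $\Delta=\sum_i\partial_i$, where $\partial_if(x)=\frac12(f(x)-f(x+e_i))$. For $f$ of degree $d$, Filmus, Hatami, Keller and Lifshitz~\cite{FHKL} proved the Markov inequality $\|\Delta f\|_1\le d^2\|f\|_1$. Eskenazis and Ivanisvili~\cite{EI} obtained an exponent below $2$ in $L_p$ for $1<p<\infty$, but their exponent tends to $2$ as $p\to1$. We know of no earlier power saving at $p=1$. In the next statement, $T_z$ is the noise operator, which multiplies the degree $j$ part of a function by $z^j$.

\begin{theorem}\label{thm:markov}
Let $\beta=200/399$. If $f:\{0,1\}^n\to\CC$ has degree at most $d$, then
\[
\|T_zf\|_1\le\exp\left(Cd\,|z-1|^{\beta}\right)\|f\|_1\quad\text{for all }z\in\CC,
\]
and $\|\Delta f\|_1\le Cd^{1.995}\|f\|_1$.
\end{theorem}

The factor $d^2$ is valid for functions with values in any Banach space, and it is sharp unless the space has finite cotype~\cite[Theorems 4 and 5]{EI}. Eskenazis and Ivanisvili improved it for $K$-convex spaces. They asked whether finite cotype alone gives $o(d^2)$, and named $\ell_1$ as a space not covered by their result~\cite[Section 1.2.3]{EI}. We answer this for lattices.

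\begin{theorem}\label{thm:lattice}
Let $\mathcal X$ be a Banach lattice of finite cotype, and let $1\le p<\infty$. There are $\alpha<2$ and $C$, depending only on $\mathcal X$ and $p$, such that every $f:\{0,1\}^n\to\mathcal X$ of degree at most $d$ satisfies
\[
\|\Delta f\|_{L_p(\mathcal X)}\le Cd^{\alpha}\|f\|_{L_p(\mathcal X)}.
\]
\end{theorem}

Thus a Banach lattice admits a subquadratic Markov inequality exactly when it has finite cotype. We also record two consequences for real functions. Let $\sens(g)=\max_x\sum_i|g(x)-g(x+e_i)|$.

\begin{corollary}\label{cor:apps}
Let $g:\{0,1\}^n\to\R$.
\begin{enumerate}
\item[(a)] For $0\le k<n$ and $\varepsilon=1-k/n$, some polynomial of degree at most $k$ is within $C(\varepsilon^{2.005}+1/n)\sens(g)$ of $g$ at every point.
\item[(b)] If $|g|\le1$ and $g$ has degree at most $d$, then $\sum_i\|\partial_ig\|_1\le Cd^{1.9975}$.
\end{enumerate}
\end{corollary}

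Part (a) improves the factor $\min\{\varepsilon,\max\{\varepsilon^2,n^{-2/3}\}\}$ of~\cite{IVX}. Part (b) improves the bound $d^2$ of~\cite{FHKL} on a question of Aaronson and Ambainis~\cite{AA}.

Our proof follows~\cite{EI} in treating $T_zf$ as an analytic function of $z$, an approach that goes back to Figiel and Pisier. In $L_{1+\eta^2}$, the operator $T_z$ is a contraction in a sector of angle about $\eta$ with vertex $z=1$. In $L_1$ this sector collapses to a segment. The new step is to pass from $L_1$ to $L_{1+\eta^2}$ only on a random subcube, whose density is about $|z-1|$. At each scale this gains an amount of order $\eta$ and costs an amount of order $\eta^2$. A second inequality shows that the cost is controlled by the quantity we are estimating, which closes the argument. The final passage from Hamming distance to entropy is the subadditivity step of~\cite{BP}.

\section{Preliminaries}

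Entropies and $\log$ are in base $2$. Norms and inner products of functions on $\{0,1\}^n$ use the uniform probability measure. We write $f=\sum_A\widehat f(A)\chi_A$, where $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$. For $S\subseteq[n]$ and $z\in\CC$, put
\[
T_z^Sf=\sum_{A\subseteq[n]}z^{|A\cap S|}\widehat f(A)\chi_A,\qquad T_z=T_z^{[n]}.
\]
Then $T_0^S$ averages over the coordinates in $S$, and $\Delta f$ is the derivative of $T_zf$ at $z=1$. For $\rho\in[-1,1]$, the operator $T_\rho^S$ is a convex combination of translations. It is therefore a contraction in every translation-invariant norm.

We write $S\sim s$ when $S$ contains each coordinate independently with probability $s$. Checking on characters gives
\begin{equation}\label{eq:random}
\E_{S\sim s}\,T_\zeta^S=T_{1-s+s\zeta}.
\end{equation}

\begin{theorem}[Bonami~\cite{Bon}]\label{thm:bonami}
If $1<p\le q<\infty$ and $0\le\rho\le\sqrt{(p-1)/(q-1)}$, then $\|T_\rho f\|_q\le\|f\|_p$ for every $f:\{0,1\}^n\to\CC$.
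\end{theorem}

The complex case follows from the real one, because $|T_\rho f|\le T_\rho|f|$. We also need two standard estimates.

\begin{fact}\label{fact:crude}
Let $f$ have degree at most $d$.
\begin{enumerate}
\item[(a)] If $f$ is complex valued, then $\|f\|_2\le3^d\|f\|_1$.
\item[(b)] In any translation-invariant norm, $\|T_zf\|\le(2|z|+1)^d\|f\|$.
\end{enumerate}
\end{fact}

\begin{proof}
For (a), combine $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$ with $\|f\|_4\le3^{d/2}\|f\|_2$, which follows from Theorem~\ref{thm:bonami}.

For (b), let $\Lambda$ be a linear functional of norm one. The polynomial $P(z)=\Lambda(T_zf)$ is bounded by $\|f\|$ on $[-1,1]$. Write $z=(v+1/v)/2$ with $|v|\le1$. The maximum principle for $v^dP((v+1/v)/2)$ on the unit disc gives $|P(z)|\le|v|^{-d}\|f\|$, and $|v|^{-1}\le2|z|+1$.
\end{proof}

\begin{definition}[Subcube norms]
For $p\ge1$, $S\subseteq[n]$ and $0<s<1$, let
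\[
[f]_{p,S}=\left(T_0^S|f|^p\right)^{1/p},\qquad N_{p,s}(f)=\E_{S\sim s}\left\|[f]_{p,S}\right\|_1.
\]
\end{definition}

In words, $[f]_{p,S}(x)$ is the $L_p$ norm of $f$ on the subcube through $x$ with free coordinates $S$. Both $f\mapsto\|[f]_{p,S}\|_1$ and $N_{p,s}$ are translation-invariant norms.

\section{Markov's inequality in $L_1$}\label{sec:markov}

We begin with three lemmas, which hold for every $f:\{0,1\}^n\to\CC$ regardless of its degree. Put $\theta(a)=2a/(1+a)$.

\begin{lemma}\label{lem:holder}
For $0<a\le1$, we have $N_{1+a,s}(f)\le\|f\|_1^{1-\theta(a)}N_{2,s}(f)^{\theta(a)}$.
\end{lemma}

\begin{proof}
Let $\theta=\theta(a)$, so that $\frac1{1+a}=(1-\theta)+\frac\theta2$. H\"older's inequality on each subcube gives $[f]_{1+a,S}\le[f]_{1,S}^{1-\theta}[f]_{2,S}^{\theta}$. A second application, together with $\|[f]_{1,S}\|_1\le\|f\|_1$, gives
\[
\|[f]_{1+a,S}\|_1\le\|f\|_1^{1-\theta}\,\|[f]_{2,S}\|_1^{\theta}.
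\]
Now average over $S$ and use the concavity of $x\mapsto x^\theta$.
\end{proof}

The second lemma moves the noise parameter off the real axis.

\begin{lemma}\label{lem:sector}
If $0<\eta\le1$ and $|\zeta|\le\eta$, then $\|T_{1-s+s\zeta}f\|_1\le N_{1+\eta^2,s}(f)$.
\end{lemma}

\begin{proof}
On each subcube, Parseval's identity and Theorem~\ref{thm:bonami} give
\[
[T_\zeta^Sf]_{2,S}\le[T_\eta^Sf]_{2,S}\le[f]_{1+\eta^2,S}.
\]
Hence $\|T_\zeta^Sf\|_1\le\|[T_\zeta^Sf]_{2,S}\|_1\le\|[f]_{1+\eta^2,S}\|_1$. The claim follows from~\eqref{eq:random} and the triangle inequality.
\end{proof}

The third lemma compares two scales.

\begin{lemma}\label{lem:scales}
Let $0<t<1$ and $0<\lambda\le1$. Put $s=\lambda t$ and $\rho=\frac{1-t}{1-s}$. Then $N_{2,s}(T_\rho f)\le N_{1+\lambda,t}(f)$.
\end{lemma}

\begin{proof}
Choose $R\sim t$, and form $S$ by keeping each element of $R$ independently with probability $\lambda$. Then $S\sim s$. Given $S$, the coordinates outside $S$ lie in $R$ independently, each with probability $\frac{t-s}{1-s}=1-\rho$. Therefore
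\begin{equation}\label{eq:couple}
\E\left[T_0^{R\setminus S}f\,\middle|\,S\right]=T_\rho^{[n]\setminus S}f.
\end{equation}
Put $h_{R,S}=[T_0^{R\setminus S}f]_{2,S}$. Since $T_\rho^S$ is a contraction, the triangle inequality gives
\begin{equation}\label{eq:h}
N_{2,s}(T_\rho f)\le\E_S\left\|[T_\rho^{[n]\setminus S}f]_{2,S}\right\|_1\le\E_{R,S}\|h_{R,S}\|_1.
\end{equation}
Fix $R$ and a subcube with free coordinates $R$, and let $g$ be the restriction of $f$ to it. On this subcube, $h_{R,S}^2$ is the constant $\sum_{A\subseteq S}|\widehat g(A)|^2$. By Theorem~\ref{thm:bonami},
\[
\E\left[h_{R,S}^2\,\middle|\,R\right]=\sum_{A\subseteq R}\lambda^{|A|}|\widehat g(A)|^2=\|T_{\sqrt\lambda}\,g\|_2^2\le\|g\|_{1+\lambda}^2.
\]
So $\E[h_{R,S}\mid R]\le[f]_{1+\lambda,R}$ pointwise. Substituting this in~\eqref{eq:h} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
We may assume that $d\ge1$ and $\|f\|_1=1$. For $z\in\CC$ and $0<s\le1/2$, define
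\[
u(z)=\ln\|T_zf\|_1,\qquad f_s=T_{1/(1-s)}f,\qquad D(s)=\ln N_{2,s}(f_s).
\]
The function $u$ is subharmonic, being the logarithm of the norm of a vector-valued polynomial. It is continuous away from $0$, and $u(1)=0$. Fact~\ref{fact:crude}, with part (a) applied on each subcube, gives
\begin{equation}\label{eq:crude}
u(z)\le d\ln(2|z|+1),\qquad D(s)\le d\ln15.
\end{equation}
Since $f=T_{1-s}f_s$, we also have $\ln N_{2,s}(f)\le D(s)$.

Fix $r=1/100$, and put
\[
M=\sup_{0<s\le r}\frac{\max\{D(s),0\}}{s^\beta}.
\]
This number is finite. Indeed, for fixed $f$ and $n$, a set $S\sim s$ is empty with probability $1-O(s)$, so $N_{2,s}(f_s)=1+O(s)$. We will show that $M=O(d)$, with an absolute constant. We use the parameters
\[
\lambda=\tfrac16,\quad\eta=\tfrac1{50},\quad\theta_1=\theta(\lambda),\quad\theta_2=\theta(\eta^2),\quad\phi=\arctan\eta,\quad\gamma=\cos(\beta(\pi-\phi)).
\]
Note that $\gamma=\sin\frac{400\phi-\pi}{798}>0.006$.

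\emph{Step 1: bounding $u$ in terms of $M$.} Suppose that $0<|w|\le r$ and $|\arg w|\ge\pi-\phi$. Then $w=-s+isy$ with $0<s\le|w|$ and $-\eta\le y\le\eta$. By Lemmas~\ref{lem:sector} and~\ref{lem:holder},
\begin{equation}\label{eq:thin}
u(1+w)\le\theta_2D(s)\le\theta_2M|w|^\beta.
\end{equation}
Consider the remaining sector $\Omega=\{0<|w|<r,\ |\arg w|<\pi-\phi\}$. The function $\operatorname{Re}w^\beta$ is harmonic in $\Omega$, and it is at least $\gamma|w|^\beta$ on the closure of $\Omega$. Put
\[
B=\frac{\theta_2M+dr^{-\beta}\ln4}{\gamma}.
\]
Then $u(1+w)\le B\operatorname{Re}w^\beta$ on the boundary of $\Omega$. This follows from~\eqref{eq:thin} on the two rays and from~\eqref{eq:crude} on the arc. By the maximum principle, it holds throughout $\Omega$. Together with~\eqref{eq:thin}, this yields
\begin{equation}\label{eq:u}
u(1+w)\le B|w|^\beta\qquad\text{for all }|w|\le r.
\end{equation}

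\emph{Step 2: bounding $M$ in terms of $u$.} Let $0<t\le r/2$ and $s=\lambda t$. With $\rho$ as in Lemma~\ref{lem:scales}, we have $f_s=T_\rho f_t$. Apply Lemmas~\ref{lem:scales} and~\ref{lem:holder} to $f_t$, and then~\eqref{eq:u} with $w=t/(1-t)\le1.01t$. We get
\begin{align*}
D(\lambda t)&\le(1-\theta_1)\,u\!\left(\frac1{1-t}\right)+\theta_1D(t)\\
&\le\left(1.01(1-\theta_1)B+\theta_1M\right)t^\beta.
\end{align*}
This bounds $D(s)/s^\beta$ for $s\le\lambda r/2$. For $\lambda r/2<s\le r$, that ratio is $O(d)$ by~\eqref{eq:crude}. Hence
\begin{equation}\label{eq:omega}
M\le\omega M+O(d),\qquad\text{where }\ \omega=\lambda^{-\beta}\left(\theta_1+1.01(1-\theta_1)\frac{\theta_2}{\gamma}\right).
\end{equation}
We have $\lambda^{-\beta}<2.46$, $\theta_1=2/7$ and $\theta_2<0.0008$. So
\[
\omega<2.46\left(\frac27+1.01\cdot\frac57\cdot\frac{0.0008}{0.006}\right)<0.95.
\]
As $M$ is finite, it follows that $M=O(d)$, and therefore $B=O(d)$.

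The bound $u(z)\le Cd|z-1|^\beta$ now follows from~\eqref{eq:u} when $|z-1|\le r$, and from~\eqref{eq:crude} otherwise. Finally, Cauchy's estimate on the circle $|z-1|=d^{-1/\beta}$ gives $\|\Delta f\|_1\le e^Cd^{1/\beta}$, and $1/\beta=1.995$.
\end{proof}

\emph{Remark:} By~\eqref{eq:crude} and the bound on $M$, we have also shown that every $f$ of degree at most $d$ satisfies
\begin{equation}\label{eq:local}
N_{2,s}(T_{1/(1-s)}f)\le\exp(Cds^\beta)\|f\|_1\qquad\text{for }0<s\le1/2.
\end{equation}

\section{Entropy of $k$-wise indistinguishable distributions}

Let $0\le k<n$, $\varepsilon=1-k/n$ and $d=\varepsilon n$. Let $\mathcal T$ be the space of real functions $\sigma$ with $\widehat\sigma(A)=0$ for all $|A|\le k$. If $X$ and $Y$ are $k$-wise indistinguishable, then
\[
\sigma_{X,Y}(x)=2^n\left(\Pr(X=x)-\Pr(Y=x)\right)
\]
lies in $\mathcal T$ and has $L_1$ norm at most $2$. The link with Section~\ref{sec:markov} is that $\chi_{[n]}\sigma$ has degree less than $d$ for every $\sigma\in\mathcal T$.

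Note that $1/(1-\beta)=399/199>2.005$. For a sufficiently large absolute constant $C_1$, put
\[
y=C_1\max\{\varepsilon^{399/199},\,1/n\}.
\]

\begin{lemma}\label{lem:dual}
For all $\sigma\in\mathcal T$ and $g:\{0,1\}^n\to\R$, we have $|\langle g,\sigma\rangle|\le y\sens(g)\|\sigma\|_1$.
\end{lemma}

\begin{proof}
If $y>1$, this follows from Wagner's inequality $\min_{c\in\R}\|g-c\|_\infty\le\sens(g)$ (see~\cite{Wag} and~\cite[eq.~(3)]{IVX}). So assume that $y\le1$.

Let $f=\chi_{[n]}\sigma$ and $\rho=1/(1+y)$. Comparing Fourier coefficients gives $T_\rho\sigma=\rho^n\chi_{[n]}T_{1+y}f$. By Theorem~\ref{thm:markov},
\[
\|T_\rho\sigma\|_1\le\exp\left(-\frac{ny}2+C\varepsilon ny^\beta\right)\|\sigma\|_1\le e^{-ny/4}\|\sigma\|_1\le\frac12\|\sigma\|_1.
\]
Here we used $y^{1-\beta}\ge4C\varepsilon$ and $ny\ge3$, which hold for large $C_1$. As $e^{-y}\le\rho$, the operator $T_{e^{-y}}$ also has norm at most $1/2$ on $\mathcal T$. Iterating, we get $\int_0^\infty\|T_{e^{-t}}\sigma\|_1\,dt\le2y\|\sigma\|_1$. To finish, note that
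\[
\langle g,\sigma\rangle=\int_0^\infty\langle\Delta g,T_{e^{-t}}\sigma\rangle\,dt
\]
and that $\|\Delta g\|_\infty\le\sens(g)/2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:entropy} and~\ref{thm:close}(a)]
If $g$ is $1$-Lipschitz in Hamming distance, then $\sens(g)\le n$, so Lemma~\ref{lem:dual} gives $|\E g(X)-\E g(Y)|\le2yn$. By Kantorovich duality, $X$ and $Y$ can be coupled so that $Z=X\oplus Y$ has expected weight $an$ with $a\le2y$. This proves Theorem~\ref{thm:close}(a).

Each of $X$ and $Y$ is determined by the other together with $Z$. Writing $\HH(a)$ for the binary entropy, subadditivity and concavity give
\[
|\HH(X)-\HH(Y)|\le\HH(Z)\le n\HH(a)\le na\log(e/a).
\]
The last expression increases with $a$ on $(0,1]$. If $y=C_1/n$, it is $O(\log n)$. Otherwise it is $O(n\varepsilon^{399/199}\log(2/\varepsilon))=O(n\varepsilon^{2.005})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:close}(b)]
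Let $\sigma=\sigma_{X,Y}$ and $f=\chi_{[n]}\sigma$. For a given $S$, the total variation distance is
\[
\delta_S=\tfrac12\|T_0^S\sigma\|_1=\tfrac12\|T_0^S(\chi_Sf)\|_1.
\]
Couple $S\subseteq R$ as in Lemma~\ref{lem:scales}, with $t=2s$ and $\lambda=1/2$, and put $g=T_{1/\rho}f$. By~\eqref{eq:couple},
\[
\E\left[T_0^R(\chi_Sg)\,\middle|\,S\right]=T_0^S\left(\chi_ST_\rho^{[n]\setminus S}g\right)=\rho^{-|S|}\,T_0^S(\chi_Sf).
\]
Hence $2\delta_S\le\E[\,\|T_0^R(\chi_Sg)\|_1\mid S\,]$. Given $R$, the set $S$ is a uniformly random subset of $R$. So Parseval's identity on each subcube gives
\[
\E\left[\,|T_0^R(\chi_Sg)|\,\middle|\,R\right]\le2^{-|R|/2}[g]_{2,R}.
\]
The event $|S|<sn/2$ has probability at most $e^{-sn/8}$ by the Chernoff bound. Outside this event, $|R|\ge sn/2$. Since $g=T_{1-s}T_{1/(1-t)}f$, inequality~\eqref{eq:local} gives
\[
\E\,\delta_S\le e^{-sn/8}+2^{-sn/4}\cdot\tfrac12N_{2,t}(g)\le e^{-sn/8}+2^{-sn/4}\exp\left(C\varepsilon n(2s)^\beta\right).
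\]
The last term is at most $e^{-sn/8}$ once $s^{1-\beta}$ exceeds a large constant multiple of $\varepsilon$. Our assumption on $s$ ensures this.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
By duality, the uniform distance from $g$ to the polynomials of degree at most $k$ is the maximum of $\langle g,\sigma\rangle$ over $\sigma\in\mathcal T$ with $\|\sigma\|_1=1$. So (a) follows from Lemma~\ref{lem:dual}.

For (b), we smooth $g$ slightly and apply Bernstein's inequality, in the manner of~\cite{FHKL,EI}. Let $\rho=\cos\psi=1/(1+d^{-1.995})$, with $0<\psi<\pi/2$. Theorem~\ref{thm:markov} gives $\|\partial_ig\|_1\le e^C\|T_\rho\partial_ig\|_1$. For a point $x$ and signs $v_1,\dots,v_n$, consider
\[
\tau\mapsto\sum_A\widehat g(A)\chi_A(x)\prod_{i\in A}\cos(\psi+v_i\tau).
\]
This trigonometric polynomial has degree at most $d$. It is bounded by $1$, since each of its values is an average of values of $g$. Its derivative at $0$ is $-\tan\psi\sum_iv_iT_\rho\partial_ig(x)$, which is at most $d$ in absolute value by Bernstein's inequality. Choosing the signs suitably, we get $\sum_i|T_\rho\partial_ig(x)|\le d\cot\psi\le d^{1.9975}$.
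\end{proof}

\section{Banach lattices of finite cotype}

We use three standard facts from~\cite[Sections 1.d and 1.f]{LT}.
\begin{enumerate}
\item[(i)] Inequalities between continuous, positively $1$-homogeneous expressions in finitely many real variables remain valid in any Banach lattice.
\item[(ii)] For $g,h\ge0$ and $0<\theta<1$, we have $\|g^{1-\theta}h^\theta\|\le\|g\|^{1-\theta}\|h\|^\theta$.
\item[(iii)] For every sufficiently large finite $q$, a Banach lattice of finite cotype has an equivalent lattice norm in which
\begin{equation}\label{eq:concave}
\left(\E\|h\|^q\right)^{1/q}\le\left\|\left(\E|h|^q\right)^{1/q}\right\|
\end{equation}
for every random element $h$ with finitely many values.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Fix a large even integer $q\ge p$ and renorm $\mathcal X$ as in (iii). If $\mathcal X$ is real, pass to its complexification. Write $\|\cdot\|$ for the norm of $L_p(\mathcal X)$. It is a translation-invariant lattice norm, and it inherits~\eqref{eq:concave} by Minkowski's inequality. Define the subcube norms with $\|\cdot\|$ in place of $\|\cdot\|_1$, and put $\kappa=2^{q-1}-1\ge q-1$.

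Lemma~\ref{lem:holder} holds unchanged, by (i) and (ii). So do the bounds~\eqref{eq:crude}, by (i) applied to the real and imaginary parts of the Fourier coefficients. We now check the other two lemmas.

Suppose that $|\zeta|\le\eta$ and $\kappa\eta^2\le1$. Applying~\eqref{eq:concave} to a random translate along the coordinates in $S$ shows that $\|g\|\le\|[g]_{q,S}\|$ for every $g$. Two applications of Theorem~\ref{thm:bonami} give
\[
[T_\zeta^Sf]_{q,S}\le[T^S_{\sqrt{q-1}\,\zeta}f]_{2,S}\le[f]_{1+\kappa\eta^2,S}.
\]
So Lemma~\ref{lem:sector} holds with $N_{1+\kappa\eta^2,s}$ on the right.

Next, suppose that $\kappa\lambda\le1$. We claim that every complex function $g$ on $\{0,1\}^R$ satisfies
\begin{equation}\label{eq:erasure}
\left(\E_{S\sim\lambda}\|T_0^{R\setminus S}g\|_q^q\right)^{1/q}\le\|g\|_{1+\kappa\lambda}.
\end{equation}
This is a crude form of hypercontractivity for the erasure channel, for which see~\cite{NW}. The operator involved is positive, so for $|R|=1$ it suffices to consider $g=1+b\chi_R$ with $-1\le b\le1$. The $q$th power of the left side is then
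\[
1-\lambda+\lambda\sum_{j\text{ even}}\binom qjb^j\le1+\kappa\lambda b^2\le\|g\|_{1+\kappa\lambda}^2\le\|g\|_{1+\kappa\lambda}^q,
\]
by Theorem~\ref{thm:bonami}. Since $1+\kappa\lambda\le q$, Minkowski's inequality shows that tensor products of contractions from $L_{1+\kappa\lambda}$ to $L_q$ are contractions. This proves~\eqref{eq:erasure}.

In the notation of Lemma~\ref{lem:scales}, we have $h_{R,S}\le[T_0^{R\setminus S}f]_{q,S}$. So~\eqref{eq:concave} and~\eqref{eq:erasure} give
\[
\E\left[\,\|h_{R,S}\|\,\middle|\,R\right]\le\left\|\left(\E[h_{R,S}^q\mid R]\right)^{1/q}\right\|\le\left\|[f]_{1+\kappa\lambda,R}\right\|.
\]
By~\eqref{eq:h}, Lemma~\ref{lem:scales} holds with $N_{1+\kappa\lambda,t}$ on the right.

The proof of Theorem~\ref{thm:markov} now applies with $\theta_1=\theta(\kappa\lambda)$ and $\theta_2=\theta(\kappa\eta^2)$, provided that $\gamma>0$ and that $\omega<1$ in~\eqref{eq:omega}. At $\beta=1/2$ we have $\gamma=\sin(\phi/2)$, and
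\[
\omega\le2\kappa\sqrt\lambda+\frac{2.02\,\kappa\eta^2}{\sqrt\lambda\,\sin(\phi/2)}.
\]
Choose $\lambda$ so that the first term is less than $1/3$. Since $\sin(\phi/2)/\eta\to1/2$ as $\eta\to0$, we can then choose $\eta$ so that the second term is less than $1/3$. By continuity, $\gamma>0$ and $\omega<1$ for some $\beta\in(1/2,1)$ depending only on $q$. This gives the theorem with $\alpha=1/\beta$. Returning to the original norm changes only the constant.
\end{proof}

We have not optimized the exponents, and we prove no matching lower bounds. The best exponents in Theorems~\ref{thm:entropy} and~\ref{thm:markov} remain to be found, and our argument does not cover spaces of finite cotype that are not lattices.

\end{document}
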